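\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\vl}{v^{\mathrm l}}
\newcommand{\vm}{v^{\mathrm m}}
\newcommand{\vu}{v^{\mathrm u}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The Number of Power Levels Needed for Soft Interference Cancellation at High Spectral Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2020, M\"uller \cite{mueller} proposed to decode massive Gaussian multiple-access by iterative soft cancellation, with received powers chosen by the linear program of Caire et al.\ \cite{caire}. His numerical results suggest that the best profile consists of finitely many user groups, whose number rises with the signal-to-noise ratio.

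This work analyzes that program for fixed message length and growing spectral efficiency $R$, with zero convergence margin and a floor on the energy per user. For posterior-mean cancellation, every optimal profile has finitely many groups and stays within a bounded number of decibels of the Shannon limit. For every message length and every cancellation rule, a bounded gap requires asymptotically $(2\ln 2/\pi^2)R\ln R$ groups. With posterior-mean cancellation, this many suffice.

Exact optimality costs far more. For posterior-mean cancellation, it requires asymptotically at least $2(R\ln 2/\pi)^2$ groups, provided that the Mellin transform of the residual interference has no zero on the imaginary axis. Twice this number always brings the aggregate power to within one noise power of the optimum. The proviso is proved for one-bit messages and, after an arbitrarily small perturbation of the residual interference, for every message length.
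\end{abstract}

\section{Introduction}
In massive multiple-access, the number of users grows with the blocklength, while every user sends a fixed number of bits. Polyanskiy \cite{polyanskiy} and Zadik et al.\ \cite{zadik} bounded the energy needed for a given per-user error probability. M\"uller \cite{mueller} approached their bounds by Gaussian random codes and iterative soft cancellation.

At high spectral efficiency, the iterations succeed only if users arrive with unequal powers. Following \cite{caire}, M\"uller splits the users into groups of equal power and finds the group sizes by linear programming. He observes that most groups come back empty, and that the number of occupied ones rises with the signal-to-noise ratio. Every occupied group is a level that power control has to maintain. Their number is therefore a basic cost of the method.

Later work on this channel replaced power profiles by spatial coupling \cite{hsieh,kowshik}, which changes the code ensemble. Piecewise constant profiles are used for sparse superposition codes in \cite{barbier,greig}, and the number of groups is optimized for a groupwise successive decoder in \cite{ahmadi}. To the author's knowledge, no growth law is known for the number of groups that soft cancellation needs.

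The closest mathematical results concern the amplitude-constrained Gaussian channel, whose optimal input is discrete \cite{smith}. Abbott and Machta \cite{abbott} predicted that the number of mass points grows as the amplitude to the power $4/3$. After superlinear bounds for optimal and nearly optimal inputs \cite{wang,barletta}, a lower bound of that order was given in \cite{firdaus} and the exact law in \cite{fan}. Those results deal with the Gaussian kernel. The kernel met here is bounded only within a strip of the complex plane, it delays different frequencies by different amounts, and its transform may have zeros. The resulting laws are different.

This work has three aims:
\begin{enumerate}
\item Find the least power that profile optimization can reach at high spectral efficiency, up to a constant factor.
\item Find, with sharp constant, the number of groups needed to come within a fixed number of decibels of it.
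\item Show that, under a nonvanishing condition, the number of groups in the exact optimum grows at least quadratically with the spectral efficiency.
\end{enumerate}
Four methods serve these aims:
\begin{enumerate}[A)]
\item Duality, the analyticity argument of Smith \cite{smith}, and an area argument as in \cite{bhattad}.
\item Gauss quadrature for rational functions \cite{gautschi}, with geometrically spaced poles as in Newman's approximation of $|x|$ \cite{newman}.
\item Local Fourier analysis, to show that few mass points cannot produce a flat mixture. A global version of this idea appears in \cite{wang}.
\item A localized identity that follows from the double zeros of the primal and the dual slack. Fan et al.\ \cite{fan} use contact conditions in a localized Fourier identity for the Gaussian kernel.
\end{enumerate}

Section~\ref{model} sets up the linear program, and Section~\ref{power} finds its value by Method~A. Section~\ref{results} states the two main theorems. Sections~\ref{merge}, \ref{count}, and \ref{decay} prove them by Methods B, C, and D, respectively. Section~\ref{conc} draws conclusions and lists what remains open.

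\section{System Model}
\label{model}
The setting is that of \cite{mueller}. Each of $M$ users sends $K$ bits in $MN$ real channel uses by means of an independent Gaussian codebook. The noise has unit variance, and the spectral efficiency is $R=K/N$. A fraction $\alpha_j$ of the users is received with power $P_j/M$, i.e., with codeword energy $NP_j$. The aggregate power is $P=\sum_j\alpha_jP_j$.

For $M\to\infty$, the iterations are described by the multiuser efficiency $\eta$. A user in group $j$ is observed as $\sqrt x\,\boldsymbol e+\boldsymbol z$ with $x=\eta NP_j$. Here, $\boldsymbol e$ is uniform on the $B=2^K$ unit vectors of $\setR^B$, and $\boldsymbol z$ is standard Gaussian. A \emph{cancellation rule} estimates $\boldsymbol e$ with some mean squared error $v(x)$, the residual interference. Then
\begin{equation}
\eta^{(i+1)}=\Bigl(1+\sum_j\alpha_jP_j\,v(\eta^{(i)}NP_j)\Bigr)^{-1}.
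\label{rec}
\end{equation}
Three functions $v$ are of interest:
\begin{itemize}
\item The posterior mean has the smallest error of all rules, denoted by $\vm$. For it, \eqref{rec} is the state evolution of approximate message passing, cf.\ \cite{hsieh}.
\item The decision-directed rule of \cite{mueller} subtracts an attenuated hard decision. Its error $\vu$ gives the inner bound in \cite{mueller}.
\item The genie-aided outer bound in \cite{mueller} sets $v$ equal to the block error probability $\vl(x)=1-\expect\,\Q(Z-\sqrt x)^{B-1}$, with $Z$ standard Gaussian.
\end{itemize}
All results of this work are statements about \eqref{rec}. Nothing is claimed for finite $M$.

Fix a target efficiency $\eta_*\in(0,1)$ and an energy floor $E_{\min}>0$. Once $\eta_*$ is reached, they give every user an error probability of at most $\vl(\eta_*E_{\min})$. The linear program is
\begin{equation}
\min\sum_j\alpha_jP_j\quad\text{subject to}\quad
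\left\{\begin{array}{l}
\alpha_j\ge0,\quad\sum_j\alpha_j=1,\quad NP_j\ge E_{\min},\\[2pt]
\sum_j\alpha_jP_j\,v(\eta NP_j)\le\frac1\eta-1\quad\forall\,\eta\in(0,\eta_*].
\end{array}\right.
\label{lp}
\end{equation}
This is the program of \cite{mueller} with zero margin, where the grid of powers is replaced by all values above the floor. Any increase of $N$ at fixed energies makes the last constraint strict.

Logarithmic coordinates turn \eqref{lp} into a convolution inequality. Let the measure $\nu$ put mass $\alpha_j/N$ at $t=\ln(NP_j)$. Set $u=-\ln\eta$, $u_0=-\ln\eta_*>0$, $t_0=\ln E_{\min}$, and
\begin{equation}
k(t)=\e^tv(\e^t),\qquad I_\nu(u)=\int k(t-u)\,\dd\nu(t),\qquad f_\nu(u)=1-\e^{-u}-I_\nu(u).
\end{equation}
The problem size is measured by
\begin{equation}
T=\frac AN,\qquad A=\int_\setR k(t)\,\dd t=\int_0^\infty v(x)\,\dd x .
\end{equation}
For $\vm$, the I-MMSE relation \cite{guo} gives $A=2K\ln2$, so that $T=2R\ln2$.

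A measure $\nu$ on $[t_0,\infty)$, discrete or not, is called \emph{admissible} if $P(\nu)=\int\e^t\dd\nu<\infty$ and $f_\nu\ge0$ on $[u_0,\infty)$. It is \emph{feasible} if, in addition, $\nu(\setR)=T/A$. Program \eqref{lp} minimizes $P(\nu)$ over feasible $\nu$. The user groups are the atoms of $\nu$.

Write $\hat\gamma(z)=\int\gamma(t)\e^{zt}\dd t$. In particular, $\hat k(z)=\int_0^\infty x^zv(x)\dd x$ is a Mellin transform of $v$. A positive function $v$ is called \emph{regular} if it has two properties:
\begin{enumerate}[(R1)]
\item It is analytic for $\Re x>0$. On every sector $|\arg x|\le\vartheta<\pi/2$, it obeys $|v(x)|\le C\e^{-|x|/C}$ for some $C$.
\item The transform $\hat k$ is meromorphic in the plane and has a pole at $-1$. For some $c_0>0$, we have $\hat k(z)=(c_0+o(1))\,4^z\,\Gamma(z+\frac12)$ as $|\Im z|\to\infty$, uniformly for $|\Re z|\le2$.
\end{enumerate}
Theorem~\ref{thquad} also needs Wiener's condition
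\begin{equation}
\hat k(\ii\omega)\ne0\qquad\forall\,\omega\in\setR.
\tag{W}\label{W}
\end{equation}
\begin{lemma}
\label{lemreg}
The functions $\vm$ and $\vl$ are regular for every $K$. Condition \eqref{W} holds for $\vm$ if $K=1$, and for $\vl$ if $K\le2$. For every $K$, the function $\vm(x)+\epsilon\,\Q(\sqrt{x/2})$ is regular and satisfies \eqref{W} for all but finitely many $\epsilon>0$.
\end{lemma}
The proof is in Appendices~\ref{appa} and \ref{appb}.

In the sequel, $v$ is regular, and $v$, $\eta_*$, $E_{\min}$ are fixed while $T\to\infty$. Constants $C$ may change from line to line. They depend only on these data and on fixed auxiliary parameters.

\section{Minimum Aggregate Power}
\label{power}
\begin{theorem}
\label{thpower}
For regular $v$, program \eqref{lp} attains its minimum $P^*$, and every minimizer has finitely many groups. Moreover, $\ln P^*=T+O(1)$ as $T\to\infty$.
\end{theorem}
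\begin{proof}
\emph{Area bound.} By (R1), $0<k(t)\le C\e^{-|t|}$. For admissible $\nu$, the constraint at $u=\max\{x,u_0\}$ gives
\begin{equation}
\nu([x,x+1])\le C\qquad\forall x.
\label{mass}
\end{equation}
Hence $\int_{-\infty}^{u_0}I_\nu\le C$, and every feasible $\nu$ obeys $\int_{u_0}^\infty I_\nu\ge T-C$. On the other hand, $I_\nu(u)\le\min\{1,CP(\nu)\e^{-u}\}$ for $u\ge u_0$. Integrating this over $[u_0,\infty)$ and over $[T,\infty)$ gives, for large $T$,
\begin{equation}
\ln P(\nu)\ge T-C,\qquad\int_{u_0}^Tf_\nu\le\ln P(\nu)-T+C .
\label{area}
\end{equation}

\emph{Duality.} Relax the mass constraint to $\nu(\setR)\ge T/A$. This does not change the minimizers, since scaling down preserves admissibility. View $f_\nu$ as a continuous function on $[u_0,\infty]$ with $f_\nu(\infty)=1$. A small constant density on a long interval satisfies all constraints strictly. A minimizing sequence is tight, so a minimizer $\nu^*$ exists. Let $\nu^*$ be any minimizer and $f=f_{\nu^*}$.

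By the Lagrange multiplier theorem under Slater's condition \cite[Sec.~8.3]{luenberger}, there are a finite measure $\lambda'\ge0$ on the zeros of $f$ in $[u_0,\infty)$ and a number $\theta\ge0$ such that $\nu^*$ minimizes $P(\nu)-\int f_\nu\dd\lambda'-\theta\nu(\setR)$ over all measures on $[t_0,\infty)$ with finite power. Thus $\e^t+\int k(t-u)\dd\lambda'(u)\ge\theta$ for $t\ge t_0$, with equality on the support of $\nu^*$. In particular, $\theta>0$. Put $\theta=\e^S$, $\lambda=\lambda'/\theta$, and
\begin{equation}
h(t)=\e^{t-S}-1+\int k(t-u)\,\dd\lambda(u).
\end{equation}
The two slack functions satisfy
\begin{equation}
f\ge0\text{ on }[u_0,\infty),\quad h\ge0\text{ on }[t_0,\infty),\quad
f=0\text{ on }\operatorname{supp}\lambda,\quad h=0\text{ on }\operatorname{supp}\nu^*.
\label{kkt}
\end{equation}
The function $h$ is real analytic and positive for $t>S$. So $\nu^*$ consists of finitely many atoms in $[t_0,S]$.

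\emph{Size of the multipliers.} By \eqref{mass}, $P^*\le C\e^S$, and $S\to\infty$ with $T$. At a point $u$ in the support of $\lambda$, we have $I_{\nu^*}(u)\ge1-\e^{-u_0}$. By \eqref{mass}, $\nu^*$ then has an atom $t$ with $|t-u|\le C$. There, $h(t)=0$ gives $\int k(t-u')\dd\lambda(u')\le1$. Hence $\lambda$ also obeys \eqref{mass} and lives on $[u_0,S+C]$. Consequently,
\[
0=\int f\,\dd\lambda+\int h\,\dd\nu^*=\lambda(\setR)-T/A+O(1).
\]
Integrating the definitions of $f$ and $h$ now gives $\int_{u_0}^Sf=S-T+O(1)$ and $\int_{t_0}^Sh=T-S+O(1)$. Both integrals are nonnegative. Therefore,
\begin{equation}
S=T+O(1),\qquad\int_0^T(|f|+|h|)\le C .
\label{total}
\end{equation}
Together with \eqref{area} and $P^*\le C\e^S$, this proves the theorem.
\end{proof}

Thus posterior-mean cancellation needs $P^*=\Theta(4^R)$, a bounded multiple of the Shannon limit $4^R-1$. Decision-directed cancellation obeys $\vm<\vu\le2\vl$, so it has $A>2K\ln2$. The area bound applies to it without change. Its gap to the Shannon limit in decibels therefore grows at least linearly in $R$, for every $K$.

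We record some consequences of the proof. For every admissible $\nu$,
\begin{gather}
|f_\nu(u)|\le C(1+\e^{-u}),\qquad|h(t)|\le C(1+\e^{t-T})\qquad\text{on }\setR,
\label{growth}\\
\int f_\nu\,\dd\lambda+\int h\,\dd\nu=\e^{-S}\bigl(P(\nu)-P^*\bigr)+T/A-\nu(\setR).
\label{excess}
\end{gather}
Both terms on the left of \eqref{excess} are nonnegative. Apply \eqref{excess} at size $T'>T$ to a minimizer of size $T$. This gives $P^*(T)\ge(1-C(T'-T))P^*(T')$. Chaining small steps yields, for large $T$,
\begin{equation}
P^*(T')\le\e^{C_1(T'-T)}P^*(T).
\label{lip}
\end{equation}

\section{Number of User Groups}
\label{results}
Let $J(\delta)$ be the least number of groups in a feasible profile with $P\le\e^\delta P^*$. The excess $\delta$ corresponds to about $4.34\,\delta$~dB and may depend on $T$.
\begin{theorem}
\label{thlog}
Let $v$ be regular and $0<\delta=o(T)$. As $T\to\infty$,
\begin{equation}
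(1-o(1))\,\frac T{\pi^2}\ln\frac T{1+\delta}\;\le\;J(\delta)\;\le\;(1+o(1))\,\frac T{\pi^2}\ln\frac T\delta .
\end{equation}
In particular, $J(\delta)\sim T\ln T/\pi^2$ for every fixed $\delta>0$.
\end{theorem}
With $\gamma T\ln T/\pi^2$ groups and $0<\gamma<1$, the least excess is thus $T^{1-\gamma+o(1)}$. With $O(T)$ groups, it grows at least linearly in $T$.

A profile that is feasible for any cancellation rule is feasible for $\vm$. Theorems~\ref{thpower} and \ref{thlog} therefore give a converse for all rules and all message lengths: a profile with $P=O(4^R)$ has at least
\begin{equation}
(1-o(1))\,\frac{2\ln2}{\pi^2}\,R\ln R
\end{equation}
groups. Posterior-mean cancellation attains this number. The constant does not depend on $K$, $\eta_*$, or $E_{\min}$, but the speed of convergence may.

\begin{theorem}
\label{thquad}
Let $v$ be regular and satisfy \eqref{W}. Let $0\le\delta\le1$ and $\Lambda=\min\{T,\ln(T/\delta)\}$, with $\Lambda=T$ for $\delta=0$. As $T\to\infty$,
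\begin{equation}
J(\delta)\ge(1-o(1))\,\frac{\Lambda\,(T-\Lambda/2)}{\pi^2}.
\end{equation}
In particular, every optimal profile has at least $(1-o(1))\,T^2/(2\pi^2)$ groups.
\end{theorem}
Under \eqref{W}, the upper bound of Theorem~\ref{thlog} is thus sharp as long as $\ln(T/\delta)=o(T)$. At the other extreme, the demand $P\le P^*+1$ corresponds to $\delta=\e^{-T+O(1)}$. The number of groups needed to meet it lies asymptotically between $T^2/(2\pi^2)$ and $T^2/\pi^2$.

\section{Merging User Groups}
\label{merge}
This section proves the upper bound of Theorem~\ref{thlog}. The plan is to solve a slightly larger program, merge its groups by quadrature, and scale down.

Put $T'=T+\delta/C_1$. In this section, $\nu^*$ and $S$ belong to size $T'$. By \eqref{lip}, $P(\nu^*)\le\e^\delta P^*(T)$. It suffices to find a measure $\nu$ on $[t_0,S]$ with few atoms that has the mass and the power of $\nu^*$ and obeys
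\begin{equation}
\sup_u|I_\nu(u)-I_{\nu^*}(u)|\le(1-\e^{-u_0})\frac\delta{C_1T}.
\label{goal}
\end{equation}
Indeed, $(T/T')\nu$ is then feasible at size $T$.

Fix $\epsilon>0$ and let $\rho=(2+\epsilon)\pi^{-2}\ln(T/\delta)$, which tends to infinity. Let $x_1,\dots,x_m$ be the multiples of $1/\rho$ in $[t_0-\sqrt T,S+\sqrt T]$, so that $m=(1+o(1))\rho T$. Use the energy $E=\e^t$ as variable, and put $E_i=\e^{x_i}$ and $D(E)=\prod_i(E+E_i)$.

Let $J=\lceil m/2\rceil+1$. If $\nu^*$ has at most $J$ atoms, take $\nu=\nu^*$. Otherwise, let $\nu/D$ be the $J$-point Gauss rule of the measure $\nu^*/D$. Its weights are positive, its nodes lie in $[\e^{t_0},\e^S]$, and it is exact up to degree $2J-1\ge m+1$. Hence $\nu$ and $\nu^*$ agree on all functions $q(E)/D(E)$ with a polynomial $q$ of degree at most $m+1$. These include $1$ and $E$, so mass and power are preserved.

Fix $\vartheta\in(\pi/3,\pi/2)$ and let $\mathcal C$ be the boundary of the sector $|\arg\zeta|\le\vartheta$. With $\eta=\e^{-u}$, Cauchy's formula gives
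\begin{equation}
k(t-u)=\frac1{2\pi\ii}\int_{\mathcal C}\eta\,v(\eta\zeta)\,\frac E{\zeta-E}\,\dd\zeta,
\qquad\int_{\mathcal C}|\eta\,v(\eta\zeta)\,\dd\zeta|\le C.
\label{cauchy}
\end{equation}
Given $\zeta\in\mathcal C$, let $x_l$ be the grid point closest to $\ln|\zeta|$, and define
\[
b(E)=\prod_{i\ne l}\frac{E-E_i}{E+E_i},\qquad
r(E)=\frac{b(E)}{b(\zeta)}\cdot\frac{E\,(\zeta+E_l)}{(\zeta-E)(E+E_l)} .
\]
The difference $E/(\zeta-E)-r(E)$ has no pole at $\zeta$ and is bounded at infinity. So it is one of the functions on which $\nu$ and $\nu^*$ agree.

It remains to bound $r$ for $t\in[t_0,S]$. Since $|\zeta-E|\ge(|\zeta|+E)/2$, the second factor is at most $C\e^{-|t-x_l|}$. This includes the cases where $\ln|\zeta|$ lies outside the grid. Comparing sums with integrals gives
\begin{align*}
-\ln|b(E)|&=\sum_{i\ne l}\ln\coth\frac{|t-x_i|}2\ge2\rho\int_{2/\rho}^{\sqrt T}\ln\coth\frac s2\,\dd s=\Bigl(\frac{\pi^2}2-o(1)\Bigr)\rho,\\
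-\ln|b(\zeta)|&=\sum_{i\ne l}\operatorname{artanh}\frac{\cos\vartheta}{\cosh(\ln|\zeta|-x_i)}\le C_2\,\rho\cos\vartheta
\end{align*}
with an absolute constant $C_2$. If $\vartheta$ is close enough to $\pi/2$, then $|b(E)/b(\zeta)|=o(\delta/T)$ uniformly.

Let $\mu=\sup_x\nu([x,x+1])$. From \eqref{mass} and \eqref{cauchy}, we obtain $\sup_u|I_\nu-I_{\nu^*}|\le(1+\mu)\,o(\delta/T)$. Since $\mu\le C\sup_uI_\nu$, it follows first that $\mu\le C$ and then that \eqref{goal} holds. As $\epsilon$ is arbitrary and $J=(1+o(1))\rho T/2$, the upper bound is proved.

\section{Counting User Groups}
\label{count}
This section shows that a slack of size $\e^{-L}$ forces about $L/\pi^2$ atoms per unit length.

Put $a=\pi/2$ and $d(x)=\min\{x,T-x\}$. For a function or measure $\varphi$, define a local norm and a local Fourier transform by
\begin{equation}
\|\varphi\|_x=\int\e^{-2|s-x|}|\varphi(s)|\,\dd s,\qquad
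V\varphi(y,\omega)=\int\psi_{y,\omega}(s)\varphi(s)\,\dd s,\qquad
\psi_{y,\omega}(s)=\e^{-(s-y)^2/2+\ii\omega(s-y)} .
\end{equation}
Clearly, $\|\varphi\|_{x+y}\le\e^{2|y|}\|\varphi\|_x$ and $|V\varphi(y,\omega)|\le C\|\varphi\|_y$. By \eqref{mass}, $V\nu$ and $V\lambda$ are bounded. Limits below are taken along arbitrary sequences of sizes, profiles, and points, so they hold uniformly.

\begin{lemma}
\label{lemdec}
Let $\nu$ be admissible. For all real $\omega$,
\begin{equation}
|Vf_\nu(y,\omega)|\le C\e^{-a|\omega|}\quad(y\ge0),\qquad|Vh(y,\omega)|\le C\e^{-a|\omega|}\quad(y\le T).
\label{forward}
\end{equation}
Let $\omega\to\infty$, $\ell=\ln(4\omega)+o(1)$, and $c=\e^{a^2/2-\ii\omega\ell}/\hat k(-\ii\omega)$. Then $|c|\le C\e^{a\omega}$ and, uniformly in $y$,
\begin{align}
V\nu(y+\ell,\omega)&=-c\,\bigl[Vf_\nu(y,\omega+a)+o(\|f_\nu\|_y)\bigr]+O(\e^{-\omega^2/5}),
\label{dec1}\\
V\lambda(y,\omega)&=\bar c\,\bigl[Vh(y+\ell,\omega+a)+o(\|h\|_{y+\ell})\bigr]+O(\e^{-\omega^2/5}).
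\label{dec2}
\end{align}
\end{lemma}
\begin{proof}
We have $\hat\psi_{y,\omega}(z)=\sqrt{2\pi}\,\e^{zy+(z+\ii\omega)^2/2}$. By (R2) and Stirling's formula, $|\hat k(\sigma+\ii\tau)|$ is of exact order $|\tau|^\sigma\e^{-a|\tau|}$ for $|\sigma|\le2$ and large $|\tau|$. Suppose $\hat\gamma(z)=\e^{zy}\Xi(z)$, where $\Xi$ is analytic and rapidly decreasing in $|\Re z|\le\sigma$. Moving the path of the inversion integral gives
\begin{equation}
|\gamma(s)|\le\e^{-\sigma|s-y|}\max_\pm\int|\Xi(\pm\sigma+\ii\tau)|\,\dd\tau .
\label{inv}
\end{equation}

Put $\ell_\omega=\ln(1+|\omega|)$. With $\sigma=\frac12$, \eqref{inv} gives $|(k*\psi_{y,\omega})(t)|\le C\e^{-a|\omega|}\e^{-|t-y-\ell_\omega|/2}$. Integration against $\nu$ bounds $VI_\nu$. The term $1-\e^{-u}$ contributes $O(\e^{-\omega^2/2})$. This proves \eqref{forward} for $f_\nu$. The proof for $h$ is the same with $k$ reflected.

The function $\hat k$ has finitely many zeros in $|\Re z|\le2$. By Hermite interpolation, there is a polynomial $q$ such that $\chi(z)=1-q(z)\e^{z^2/2}$ vanishes at all of them, with multiplicity. Define $\gamma$ by $\hat\gamma=\chi\,\hat\psi_{y+\ell,\omega}/\hat k$. With $\zeta=z+\ii\omega$, completing the square gives
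\[
\hat\gamma(z)=c\,\hat\psi_{y,\omega+a}(z)\,\varrho(\zeta),\qquad
\varrho(\zeta)=\chi(z)\frac{\hat k(-\ii\omega)}{\hat k(z)}\e^{\zeta(\ell-\ii a)} .
\]
By (R2) and Stirling's formula, $\varrho\to1$ pointwise and $|\varrho(\zeta)|\le C\e^{C|\zeta|}$ in the strip. Dominated convergence and \eqref{inv} yield
\[
|\gamma(u)-c\,\psi_{y,\omega+a}(u)|\le o(1)\,|c|\,\e^{-2|u-y|}.
\]
Next,
\[
\int\gamma f_\nu=\hat\gamma(0)-\hat\gamma(-1)-\int(k*\gamma)\,\dd\nu .
\]
Here $\hat\gamma(0)=O(\e^{-\omega^2/2})$, and $\hat\gamma(-1)=0$ because $\hat k$ has a pole at $-1$. The difference $\psi_{y+\ell,\omega}-k*\gamma$ has transform $q(z)\e^{z^2/2}\hat\psi_{y+\ell,\omega}(z)$. By \eqref{inv}, it is at most $C\e^{-\omega^2/5}\e^{-2|t-y-\ell|}$. This proves \eqref{dec1}.

For \eqref{dec2}, take $\hat\gamma(z)=\chi(-z)\hat\psi_{y,\omega}(z)/\hat k(-z)$. It equals $\bar c\,\hat\psi_{y+\ell,\omega+a}(z)$ times the factor $\chi(-z)\hat k(\ii\omega)\e^{-\zeta(\ell+\ii a)}/\hat k(-z)$, which again tends to one. Integrate $\gamma$ against $h$, use $\hat\gamma(1)=0$, and proceed as before.
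\end{proof}

Lemma~\ref{lemdec} and complex conjugation give, for all real $y$ and $\omega$,
\begin{equation}
|V\nu(y,\omega)|\le C\e^{a|\omega|}\|f_\nu\|_{y-\ell_\omega}+C\e^{-\omega^2/5},\qquad
|V\lambda(y,\omega)|\le C\e^{a|\omega|}\|h\|_{y+\ell_\omega}+C\e^{-\omega^2/5}.
\label{gap}
\end{equation}
So a small slack opens a wide gap in the local spectrum of the profile.

\begin{lemma}
\label{lemlim}
Let $\nu$ be admissible, $d(x)\to\infty$, $L\to\infty$, and $\|f_\nu\|_x\le\e^{-L}$. Along a subsequence, $\nu(x+\cdot)$ converges vaguely to a measure with a real analytic density $n\not\equiv0$, and $|Vn(y,\omega)|\le C\e^{-\omega^2/5}$. For every fixed $\kappa<1$,
\begin{equation}
\int_{|\omega|\le\kappa L/a}|V\nu(x+y,\omega)-Vn(y,\omega)|\,\dd\omega\to0
\label{low}
\end{equation}
locally uniformly in $y$. Under \eqref{W}, $n\equiv1/A$ and the whole sequence converges. The same holds with $(\lambda,h)$ in place of $(\nu,f_\nu)$.
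\end{lemma}
\begin{proof}
By \eqref{mass}, there is a vague limit $\nu_\infty$, and the local Fourier transforms converge locally uniformly. Since $\|f_\nu\|_x\to0$, we have $I_{\nu_\infty}\equiv1$, so $\nu_\infty\ne0$. For bounded $y$, the first term in \eqref{gap} at $x+y$ is at most $C(1+|\omega|)^2\e^{a|\omega|-L}$. Its integral over $|\omega|\le\kappa L/a$ tends to zero. Hence $|V\nu_\infty|\le C\e^{-\omega^2/5}$, so $\nu_\infty$ has a real analytic density, and \eqref{low} follows by dominated convergence.

Wiener's theorem \cite[Ch.~9]{rudin} says that a bounded function vanishes if it is annihilated by convolution with an integrable kernel whose Fourier transform has no zero. Under \eqref{W}, it applies to $n-1/A$. The proof for $\lambda$ is identical.
\end{proof}

\begin{lemma}
\label{lemcount}
Under the hypotheses on $\nu$, $x$, and $L$ in Lemma~\ref{lemlim}, a finitely supported $\nu$ has at least $(1-o(1))L/\pi^2$ atoms in $[x,x+1)$. Condition \eqref{W} is not needed.
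\end{lemma}
\begin{proof}
It suffices to consider a subsequence as in Lemma~\ref{lemlim}. Put $\Omega=\kappa L/a$. The Fej\'er kernel is nonnegative and equals $\Omega/(2\pi)$ at the origin. Hence, by \eqref{low},
\[
\frac\Omega{2\pi}\,\nu(\{x+y\})\le\frac1{2\pi}\int_{-\Omega}^\Omega\Bigl(1-\frac{|\omega|}\Omega\Bigr)V\nu(x+y,\omega)\,\dd\omega\;\to\;n(y)
\]
uniformly for $y\in[0,1]$. For any $\epsilon>0$, the number of atoms is thus eventually
\[
\int_{[x,x+1)}\frac{\dd\nu(t)}{\nu(\{t\})}\ge\frac\Omega{2\pi}\int_{[x,x+1)}\frac{\dd\nu(t)}{n(t-x)+\epsilon}
=\frac{\kappa L}{\pi^2}\Bigl(\int_0^1\frac n{n+\epsilon}+o(1)\Bigr).
\]
Since $n>0$ almost everywhere, we may let $\epsilon\to0$ and $\kappa\to1$.
\end{proof}

The lower bound of Theorem~\ref{thlog} follows. Let $\nu$ be feasible and finitely supported with $P(\nu)\le\e^\delta P^*$. By \eqref{area}, \eqref{growth}, and Theorem~\ref{thpower}, the sum of $\|f_\nu\|_x$ over the integers $x\in[0,T]$ is at most $C(1+\delta)$. So all but $\epsilon T$ of them obey $\|f_\nu\|_x\le C(1+\delta)/(\epsilon T)$. Discard also those with $d(x)<\epsilon T$. By Lemma~\ref{lemcount}, every remaining interval $[x,x+1)$ holds at least $(1-o(1))\pi^{-2}\ln(T/(1+\delta))$ atoms. Summing and letting $\epsilon\to0$ completes the proof.

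\section{Decay of the Slack}
\label{decay}
The area bound shows only that the average slack of the optimum is $O(1/T)$. In fact, the slack is exponentially small away from the weakest and the strongest users.

\begin{lemma}
\label{lemdecay}
Assume \eqref{W}. For every $\beta<2$ there is $C$ such that, for large $T$ and $0\le x\le T$,
\begin{equation}
\|f\|_x+\|h\|_x\le C\e^{-\beta d(x)} .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $1<\beta<2$.

\emph{Step 1: The left side tends to zero if $d(x)\to\infty$.}
By \eqref{total} and \eqref{growth}, $\int_0^T(\|f\|_y+\|h\|_y)\dd y\le C$. So there are points $x^-<x<x^+$, at distances between $d(x)/3$ and $2d(x)/3$ from $x$, at which both norms tend to zero. Let $w$ be the indicator of $[x^-,x^+]$. By \eqref{kkt}, $\int wf\,\dd\lambda=\int wh\,\dd\nu^*=0$. Put $\dd\nu_1=\dd\nu^*-\dd t/A$ and $\dd\lambda_1=\dd\lambda-\dd u/A$. Inserting the definitions of $f$ and $h$ gives
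\[
\frac1A\int w\,(f+h)=-\int wf\,\dd\lambda_1-\int wh\,\dd\nu_1
=\iint\bigl(w(u)-w(t)\bigr)k(t-u)\,\dd\nu_1(t)\,\dd\lambda_1(u)+o(1),
\]
where $o(1)$ collects the terms $\e^{-u}$ and $\e^{t-S}$. The integrand vanishes unless $x^-$ or $x^+$ lies between $t$ and $u$. It is therefore at most $C\sum_\pm\e^{-|t-x^\pm|-|u-x^\pm|}$ in modulus. By Lemma~\ref{lemlim}, both $\nu^*$ and $\lambda$ converge vaguely to the density $1/A$ around $x^\pm$. Hence the double integral tends to zero. With \eqref{growth}, the claim follows.

\emph{Step 2: A touching point.}
For $s\ge0$, put $L_s(x)=\beta d(x)-s$ and $\ell^{(s)}(x)=\ln(4\max\{L_s(x),1\}/a)$. Let $s$ be the least nonnegative number such that
\begin{equation}
\|f\|_x+\|h\|_{x+\ell^{(s)}(x)}\le\e^{-L_s(x)}\qquad\forall x\in[0,T].
\label{env}
\end{equation}
It exists, since the left side is continuous in $(s,x)$ and bounded by \eqref{growth}. If $s$ is bounded in $T$, then $\|f\|_x+\|h\|_x\le C(1+d(x))^2\e^{-\beta d(x)}$. This proves the lemma, as $\beta$ is arbitrary.

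So suppose $s\to\infty$ along a sequence. By minimality of $s$, equality holds in \eqref{env} at some $x$. Write $L=L_s(x)$ and $\ell=\ell^{(s)}(x)$. Since $L\ge-C$, we have $d(x)=(L+s)/\beta\to\infty$. Also $d(x+\ell)\to\infty$, so Step~1 gives $L\to\infty$. Put $\Omega=L/a$. Then $\ell=\ln(4\Omega)$ and $d(x)\ge L/2$.

Consider the functions $\e^Lf(x+r)$ and $\e^Lh(x+\ell+r)$ of $r$. Their absolute integrals over $[y,y+1]$ are at most
\begin{equation}
C(1+|y|)^2\e^{\beta|y|}.
\label{temper}
\end{equation}
For $x+y\in[0,T]$, this follows from \eqref{env} and $|\ell^{(s)}(x+y)-\ell|\le\ln(1+2|y|)$. Otherwise, it follows from \eqref{growth} and $L\le\beta d(x)\le\beta|y|$. Along a subsequence, the two functions converge vaguely to measures $m_f$ and $m_h$. These are nonnegative by \eqref{kkt} and obey \eqref{temper}. Since $\beta<2$, the equality at $x$ passes to the limit:
\begin{equation}
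\int\e^{-2|r|}\,\dd(m_f+m_h)(r)=1.
\label{nonzero}
\end{equation}

\emph{Step 3: An identity for the limits.}
Fix $y\in\setR$, put $x'=x+y$, and define
\[
X(\omega)=Vf(x',\omega+a)\,\overline{V\lambda(x',\omega)}+\overline{Vh(x'+\ell,\omega+a)}\;V\nu^*(x'+\ell,\omega).
\]
Let $\varphi=\psi_{x',a}f$. By Fourier inversion, the first product, integrated against $1+\omega/\Omega$, gives
\[
2\pi\int\psi_{x',0}\,(\varphi+\ii\varphi'/\Omega)\,\dd\lambda .
\]
By \eqref{kkt}, $f$ and $f'$ vanish on the support of $\lambda$, with the possible exception of $f'(u_0)=O(1)$. That point contributes $O(\e^{-(x'-u_0)^2})=o(\e^{-L})$. The same argument applies to $h$, $\nu^*$, and $t_0$. Therefore,
\begin{equation}
\int\Bigl(1+\frac\omega\Omega\Bigr)X(\omega)\,\dd\omega=o(\e^{-L}).
\label{parseval}
\end{equation}

Consider first $|\omega|\ge\Omega/2$. Both $\|f\|_{x'}$ and $\|h\|_{x'+\ell}$ are $O(\e^{-L})$. Using \eqref{gap} for $|\omega|\le\Omega$ and \eqref{forward} for $|\omega|>\Omega$, we get
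\[
\e^L|X(\omega)|\le C\e^{-a\,||\omega|-\Omega|}+C\e^{-\omega^2/5}.
\]
So only $\omega=\pm\Omega+O(1)$ matters. At $-\Omega+O(1)$, the factor $1+\omega/\Omega$ tends to zero. At $\Omega+O(1)$, insert \eqref{dec1} and \eqref{dec2} into $X$. The two leading terms are $\pm c\,Vf\,\overline{Vh}$ and cancel. Since $|c|=O(\e^L)$, what remains is $o(\e^{-L})$. By dominated convergence, the whole range $|\omega|\ge\Omega/2$ contributes $o(\e^{-L})$ to \eqref{parseval}.

Now consider $|\omega|<\Omega/2$. Both $\|h\|_x$ and $\|f\|_{x+\ell}$ are at most $\e^{2\ell-L}$. So Lemma~\ref{lemlim} applies to $\lambda$ at $x$ and to $\nu^*$ at $x+\ell$, with $\kappa=2/3$. Since $Vf$ and $Vh$ are $O(\e^{-L})$, both measures may be replaced by the density $1/A$, at a cost of $o(\e^{-L})$. At the same cost, we may then drop $\omega/\Omega$ and integrate over all $\omega$. By Parseval's formula, \eqref{parseval} becomes
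\begin{equation}
\int\e^{-(r-y-\ii a/2)^2}\dd m_f(r)+\int\e^{-(r-y+\ii a/2)^2}\dd m_h(r)=0\qquad\forall y\in\setR .
\label{ident}
\end{equation}

\emph{Step 4: Contradiction.}
Fix $\beta'\in(\beta,2)$. Divide \eqref{ident} by $\cosh\beta'y$ and integrate over $y$, as \eqref{temper} permits. Since $\beta'a/2<\pi/2$, the paths can be shifted by $\pm\ii a/2$ without meeting a pole. This gives
\[
\int w_-\,\dd m_f+\int w_+\,\dd m_h=0,\qquad
w_\pm(r)=\int\frac{\e^{-(r-y)^2}\,\dd y}{\cosh(\beta'y\pm\ii\beta'\pi/4)} .
\]
The denominators have the positive real part $\cosh(\beta'y)\cos(\beta'\pi/4)$. Hence $\Re w_\pm>0$, and $m_f=m_h=0$. This contradicts \eqref{nonzero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thquad}]
Let $\nu$ be feasible and finitely supported with $P(\nu)\le\e^\delta P^*$. By \eqref{excess}, $\int f_\nu\dd\lambda\le C\delta$. We turn this into a bound on $\|f_\nu\|_x$.

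Fix $1<\beta<\beta'<2$. By Lemma~\ref{lemdecay} with exponent $\beta'$ and by Lemma~\ref{lemlim}, the integral of $|V\lambda_1(y,\omega)|$ over $|\omega|\le\beta d(y)/a$ tends to zero as $d(y)\to\infty$. Use this for low frequencies and \eqref{forward} for high ones. Parseval's formula gives
\[
\Bigl|\int\e^{-(u-y)^2}f_\nu\,\dd\lambda_1\Bigr|=\frac1{2\pi}\Bigl|\int Vf_\nu\,\overline{V\lambda_1}\,\dd\omega\Bigr|\le o(1)\|f_\nu\|_y+C\e^{-\beta d(y)} .
\]
Hence, for every $\epsilon>0$, there is $C$ such that for all real $y$
\[
\frac1A\int\e^{-(u-y)^2}|f_\nu(u)|\,\dd u\le\int\e^{-(u-y)^2}f_\nu\,\dd\lambda+\epsilon\|f_\nu\|_y+C\e^{-\beta d(y)} .
\]
By \eqref{growth}, the last term also covers the part $u<u_0$ of the integral, and all $y$ for which $d(y)$ is not large.

Multiply by $\e^{-\beta'|y-x|}$ and integrate over $y$. Both the left side and the integral of $\|f_\nu\|_y$ are then comparable to $\int\e^{-\beta'|u-x|}|f_\nu(u)|\dd u$, which is finite and at least $\|f_\nu\|_x$. For small $\epsilon$, the middle term is thus absorbed by the left side. We obtain
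\[
\|f_\nu\|_x\le C\int\e^{-\beta'|u-x|}f_\nu(u)\,\dd\lambda(u)+C\e^{-\beta d(x)} .
\]
The first term sums to at most $C\delta$ over the integers $x$.

Now take a new $\epsilon>0$. For all but $\epsilon T$ integers in $[0,T]$, the first term is at most $C\delta/(\epsilon T)$. Discard these exceptions and all $x$ with $d(x)<\epsilon T$. To the rest, Lemma~\ref{lemcount} applies with $L=\min\{\Lambda,\beta d(x)\}-O(1)$. So $\nu$ has at least
\[
\frac{1-o(1)}{\pi^2}\Bigl(\int_0^T\min\{\Lambda,\beta d(x)\}\,\dd x-4\epsilon T\Lambda\Bigr)
\]
atoms. The integral is at least $(\beta/2)\Lambda(T-\Lambda/2)$. Let $\epsilon\to0$ and $\beta\to2$.
\end{proof}

\section{Conclusions}
\label{conc}
Within program \eqref{lp}, posterior-mean cancellation keeps uncoupled random codes within a bounded number of decibels of the Shannon limit as the spectral efficiency grows. The price is asymptotically $(2\ln2/\pi^2)R\ln R$ power levels for every fixed message length, and no cancellation rule can lower it.

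Under \eqref{W}, the exact solution of the program uses at least quadratically many levels. All but a vanishing fraction of them can be saved at a vanishing loss in decibels, and Gauss quadrature does so constructively.

Two points remain open. First, \eqref{W} is verified for the unperturbed functions $\vm$ and $\vl$ only at the message lengths listed in Lemma~\ref{lemreg}. For any other given $K$, it concerns only a bounded range of $\omega$, by (R2). Second, no quadratic upper bound is proved for the exact optimum, only for profiles with exponentially small excess. The constant $1/(2\pi^2)$ in Theorem~\ref{thquad} is conjectured to be exact.

\appendices
\section{Mellin Transform of the Residual Interference}
\label{appa}
Let $Z_0,\dots,Z_{B-1}$ be the components of $\boldsymbol z$, with index $0$ sent. The log-likelihood ratios of the wrong messages are $\xi_i=\sqrt x(Z_i-Z_0)-x$. With independent standard exponential variables $Y_i$, we have
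\[
\vl(x)=\Pr(\exists i:\xi_i>0),\qquad
\vm(x)=1-\expect\frac1{1+\sum_i\e^{\xi_i}}=\Pr(\exists i:Y_i<\e^{\xi_i}Y_0).
\]
By inclusion and exclusion, both functions equal
\[
\sum_{j=1}^{B-1}(-1)^{j+1}\binom{B-1}jv_j(x),\qquad v_j(x)=\expect\,G_j(\xi_1,\dots,\xi_j).
\]
For $\vl$, the function $G_j$ is the indicator of the positive orthant. For $\vm$, it is $\expect\prod_{i\le j}(1-\exp(-\e^{\xi_i}Y_0))$. In the latter case, $G_j$ and each of its derivatives are bounded by a multiple of $\prod_i\min\{1,\e^{\xi_i}\}$.

The vector $(\xi_1,\dots,\xi_j)$ is Gaussian with mean $-x\mathbf 1$ and covariance $x\Sigma$, where $\Sigma=\mathbf I+\mathbf 1\mathbf 1^{\mathsf T}$. Its density is a constant times
\[
x^{-j/2}\exp\Bigl(-\frac{r^2}x-\frac{\sum_i\xi_i}{j+1}-\tau_jx\Bigr),\qquad
r^2=\frac{\xi^{\mathsf T}\Sigma^{-1}\xi}2,\qquad\tau_j=\frac j{2(j+1)} .
\]
In polar coordinates, this gives
\begin{equation}
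v_j(x)=x^{-j/2}\e^{-\tau_jx}\int_0^\infty r^{j-1}\phi_j(r)\,\e^{-r^2/x}\,\dd r .
\label{polar}
\end{equation}
Here $\phi_j(r)>0$ is a constant times the angular average of $G_j(\xi)\e^{-\sum_i\xi_i/(j+1)}$. This product is at most $C\e^{-\|\xi\|_1/(j+1)}$, and the orthant indicator is constant along rays. So in both cases, $\phi_j$ is smooth on $[0,\infty)$ and decays exponentially, as do all its derivatives.

Property (R1) follows directly from \eqref{polar}. Substituting $r=\sqrt x\,r'$ shows that $v$ is a smooth function of $\sqrt x\ge0$. Its Taylor expansion continues $\hat k$ to a meromorphic function, where a nonzero coefficient of $x^{n/2}$ yields a pole at $-1-n/2$. In particular, $v(0)=1-1/B$ yields a pole at $-1$.

Let $\Phi_j(w)=\int_0^\infty r^{j-1-2w}\phi_j(r)\dd r$. By repeated integration by parts, $\Phi_j$ is meromorphic with poles only in $[j/2,\infty)$, and it decays faster than any power of $|\Im w|$ in vertical strips. Insert
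\[
\e^{-r^2/x}=1+\frac1{2\pi\ii}\int_{\Re w=-1/2}\Gamma(w)\,(x/r^2)^w\,\dd w
\]
into \eqref{polar}. With $z_j=z+1-j/2$ and $\Re z_j>1/2$, we obtain
\[
\int_0^\infty x^zv_j(x)\,\dd x=\tau_j^{-z_j}\Bigl[\Phi_j(0)\Gamma(z_j)+\frac1{2\pi\ii}\int_{\Re w=-1/2}\Gamma(w)\Gamma(z_j+w)\Phi_j(w)\tau_j^{-w}\,\dd w\Bigr].
\]
Let $\omega=\Im z$ be large in modulus. The formula continues to $\Re z\ge-2$ if the path is indented to the right within $|\Im w+\omega|\le1$. A bounded indentation keeps the poles of $\Gamma(z_j+w)$ to the left of the path, at distance at least one.

On the whole path, Stirling's formula and $|\Im w|+|\omega+\Im w|\ge|\omega|$ give
\[
|\Gamma(w)\Gamma(z_j+w)|\le C(1+|w|)^C\,|\omega|^{-1/2}\,|\Gamma(z_j)| .
\]
By the decay of $\Phi_j$, the bracket equals $\Gamma(z_j)(\Phi_j(0)+O(|\omega|^{-1/2}))$. Finally, $\Gamma(z_j)/\Gamma(z_1)=O(|\omega|^{-(j-1)/2})$. So the term $j=1$ dominates. It has $\tau_1=\frac14$ and $z_1=z+\frac12$, which proves (R2).

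\section{Zeros on the Imaginary Axis}
\label{appb}
Let $g$ be positive, strictly decreasing, and integrable on $(0,\infty)$. Then $\int_0^\infty g(s)\e^{-\ii\omega s}\dd s\ne0$ for all real $\omega$. Indeed, for $\omega\ne0$, the imaginary part is an alternating series with strictly decreasing terms.

\emph{Posterior mean, $K=1$.} Here $\vm(x)=\frac12\e^{-x/4}\,\expect\operatorname{sech}(\sqrt{x/2}\,Z)$. The Fourier transform of the hyperbolic secant gives
\[
\vm(x)=\int_0^\infty\e^{-x(1/4+y^2)}\operatorname{sech}(\pi y)\,\dd y .
\]
Substituting $1+4y^2=\e^s$, we get
\[
\hat k(z)=4^z\,\Gamma(z+1)\int_0^\infty\e^{-zs}\,\frac{\operatorname{sech}(\pi y(s))}{2y(s)}\,\dd s .
\]
The fraction is strictly decreasing in $s$, so \eqref{W} holds.

\emph{Genie, $K\le2$.} With $U=\max_{i\ge1}(Z_i-Z_0)$, we have $\hat k(z)=\expect\,U_+^{2z+2}/(z+1)$. For $K=1$, i.e., for $v(x)=\Q(\sqrt{x/2})$, this equals
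\[
\hat k_1(z)=\frac{2\cdot4^z\,\Gamma(z+3/2)}{\sqrt\pi\,(z+1)},
\]
which has no zeros.

For $K=2$, write $U=\sqrt2\,\|\boldsymbol y\|\,\Theta$. Here $\boldsymbol y$ is standard Gaussian in $\setR^3$, and $\Theta$ is the largest inner product of $\boldsymbol y/\|\boldsymbol y\|$ with three unit vectors $\boldsymbol n_i$ whose pairwise inner products are $\frac12$. The factor $\|\boldsymbol y\|$ is independent of $\Theta$ and contributes a gamma function. The first inner product is uniform on $[-1,1]$. Given its value $\theta>0$, it is the largest one if and only if $\langle\boldsymbol n,\boldsymbol n_i\rangle\le\theta/(2\sqrt{1-\theta^2})$ for $i=2,3$, where $\boldsymbol n$ is a uniform unit vector orthogonal to $\boldsymbol n_1$. So the density $p_\Theta$ is positive and nondecreasing on $(0,1)$. Hence
\[
\expect\,\Theta_+^{2+2\ii\omega}=\int_0^\infty\e^{-3s}p_\Theta(\e^{-s})\,\e^{-2\ii\omega s}\,\dd s\ne0 .
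\]

\emph{Perturbed posterior mean, any $K$.} Positive combinations of the regular functions above are regular. Let $\hat k$ belong to $\vm$ and put $H=\hat k/\hat k_1$. Condition \eqref{W} fails for $\vm(x)+\epsilon\,\Q(\sqrt{x/2})$ only if $H(\ii\omega)=-\epsilon$ for some $\omega$. By (R2), $H(\ii\omega)$ has a positive limit as $|\omega|\to\infty$, so all such $\omega$ lie in one bounded interval.

It thus suffices to show that the real analytic function $\Im H(\ii\omega)$ is not identically zero. If it were, $H$ would be even. Expanding the posterior gives $\vm(x)=1-1/B-(B-1)x/B^2+o(x)$. So $\hat k$ has a pole at $-2$, while $\hat k_1$ has none. Hence $H$ has a pole at $-2$, but not at $2$, and it cannot be even.

\begin{thebibliography}{99}
\bibitem{mueller} R.~R. M\"uller, ``Soft interference cancellation for random coding in massive Gaussian multiple-access,'' \emph{Entropy}, vol.~23, no.~5, art.~539, 2021; arXiv:2005.03364, 2020.
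\bibitem{caire} G.~Caire, R.~R. M\"uller, and T.~Tanaka, ``Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~9, 2004.
\bibitem{polyanskiy} Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{zadik} I.~Zadik, Y.~Polyanskiy, and C.~Thrampoulidis, ``Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{hsieh} K.~Hsieh, C.~Rush, and R.~Venkataramanan, ``Near-optimal coding for many-user multiple access channels,'' arXiv:2102.04730, 2021.
\bibitem{kowshik} S.~S. Kowshik, ``Improved bounds for the many-user MAC,'' arXiv:2201.00866, 2022.
\bibitem{barbier} J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity-achieving sparse superposition codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, 2017.
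\bibitem{greig} A.~Greig and R.~Venkataramanan, ``Techniques for improving the finite length performance of sparse superposition codes,'' arXiv:1705.02091, 2017.
\bibitem{ahmadi} M.~J. Ahmadi and T.~M. Duman, ``Random spreading for unsourced MAC with power diversity,'' arXiv:2104.12186, 2021.
\bibitem{smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, no.~3, 1971.
\bibitem{abbott} M.~C. Abbott and B.~B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, vol.~176, 2019.
\bibitem{wang} H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.
\bibitem{barletta} L.~Barletta and A.~Dytso, ``Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel,'' arXiv:2604.14915, 2026.
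\bibitem{firdaus} I~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{fan} L.~Fan, J.~Zou, J.~Gao, and J.~Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.
\bibitem{bhattad} K.~Bhattad and K.~R. Narayanan, ``An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, 2007.
\bibitem{gautschi} W.~Gautschi, ``Gauss-type quadrature rules for rational functions,'' in \emph{Numerical Integration IV}. Birkh\"auser, 1993.
\bibitem{newman} D.~J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol.~11, 1964.
\bibitem{guo} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
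\bibitem{luenberger} D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{rudin} W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.
\end{thebibliography}
\end{document}
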